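# Exact Minimax Error of Consensus on a Cycle with Markov-Varying Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodkin et al. tested their accelerated method on a cycle of $d$ agents in which random links are inserted and deleted one at a time. We determine the best that any consensus protocol can do on this network. For fixed $t>0$ and $d\to\infty$, the minimax relative mean-square error after $t\sqrt d$ rounds tends to $t^2/(e^{t^2}-1)$. The lower bound allows unlimited messages. It is attained by a protocol that has no parameters and sends two numbers per link. With probability tending to one, gossip with a constant step size of at most $1/6$ works on the slower scale $d^{2/3}$, while Nesterov's iteration reaches any fixed accuracy within a factor $O(\log d)$ of the optimal time. We also show that such a gain depends on how the links are drawn. On very large cycles with suitably designed i.i.d. links, no protocol improves on the error of gossip by a constant factor.

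## 1 Introduction

Average consensus is a basic step of distributed estimation, control and optimization. Each agent holds a number, and all agents must approximate the mean by talking to their neighbours. In practice links appear and fail, and a Markov chain is a natural model of these changes.

Solodkin, Chezhegov, Nazikov, Beznosikov and Gasnikov [1] treat this problem as stochastic optimization with Markovian noise. Their accelerated method needs $\tilde O((\sqrt{L/\mu}+\tau\delta^2/\mu^2)\log(1/\epsilon))$ oracle calls. Here $[\mu,L]$ contains the nonzero spectrum of the mean Laplacian, $\delta$ bounds the deviation from that mean, and $\tau$ is the mixing time. In their experiments the network starts as a cycle or a star and changes by one random link at a time, and the method outperforms gossip.

Their theorem does not explain these experiments. The chain starts far from stationarity and has $\tau\gtrsim d^2$, and for the cycle $\delta\gtrsim\mu$. On the star, two rounds through the centre give the exact mean. We therefore ask how fast consensus can be on the cycle.

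**Related work.** On a fixed graph with Laplacian condition number $\chi$, Chebyshev acceleration reduces the number of rounds from order $\chi$ to order $\sqrt\chi$ [4]. For decentralized optimization over adversarially changing graphs, the linear dependence cannot be avoided [3, 5]. Markovian upper bounds appear in [1, 3] and build on [2]. Acceleration is also possible with a permanent connected subgraph [6] or with slow changes [7]. Applied to our network from the first round, the last two results give at least order $d$ rounds, because the cycle has $\chi\asymp d^2$.

A cycle with static random chords is the small world of Newman and Watts [8]. Barbour and Reinert [9] approximated its distances by a Yule process, and we adapt their idea. Its mixing time is studied in [10, 11], and flooding in randomly changing graphs in [12, 13]. Up to logarithms, the order $\sqrt d$ can be reached by freezing the graph and applying Chebyshev acceleration. To our knowledge, the exact error and a protocol attaining it were not known, even for static chords.

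Our protocol uses the sum-and-weight pairs of [14] and the non-backtracking messages of [15]. The view of local averaging as statistical estimation appears in [16].

**Our contributions.**

- For a cycle with $m$ uniformly placed chords, switched by any law independent of their positions, we give a protocol that is asymptotically minimax after $N$ rounds when $N/d\to0$ and $mN/d$ is bounded (Theorem 1).
- For the network of [1] we compute the limiting error (Theorem 2). For fixed $\epsilon$ the optimal number of rounds is $(t_\epsilon+o(1))\sqrt d$, and $t_\epsilon\sim\sqrt{\ln(1/\epsilon)}$ as $\epsilon\to0$ (Corollary 1). Thus the limiting convergence is superlinear.
- On an event of probability $1-o(1)$, gossip with a constant step of at most $1/6$ needs order $d^{2/3}\ln(1/\epsilon)$ rounds for small fixed $\epsilon$. Nesterov's iteration, which is the method of [1] without random batches, needs $O(\sqrt d\ln(d/\epsilon))$ rounds (Theorems 3 and 4).
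- Over all i.i.d. networks of any size with nonzero Laplacian spectra in $[\mu,\chi\mu]$, the worst-case minimax error is exactly $\big(\frac{\chi-1}{\chi+1}\big)^{2N}$, the error of gossip. Unweighted graphs containing a fixed cycle suffice for the lower bound (Theorem 5).

### 1.1 Technical Preliminaries

Agents are the elements of $\mathbb Z_d$, and $|u-v|$ denotes their distance along the cycle. For $\omega\in\mathbb Z_d$ let $e_\omega(u)=\exp(2\pi\mathrm i\,\omega u/d)$.

A Yule process starts from one individual, and every individual gives birth at rate one. Its size $Y_s$ at time $s$ is geometric on $\{1,2,\dots\}$ with parameter $e^{-s}$. Hence

$$\mathbb E\frac1{Y_s}=\sum_{j\ge1}\frac{e^{-s}(1-e^{-s})^{j-1}}{j}=\frac{s}{e^s-1}.\tag{1}$$

The following known result is used only in Section 4.

**Lemma 1** (Friedman's theorem [17, 18]). *Fix $D\ge3$ and $\eta>0$. Take a random $D$-regular graph on $n$ vertices, either from the configuration model or uniformly among simple graphs. With probability tending to one as $n\to\infty$ with $nD$ even, all adjacency eigenvalues except the largest have modulus at most $2\sqrt{D-1}+\eta$.*

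## 2 Problem and Assumptions

In round $k=1,2,\dots$ the agents communicate over a graph $G_k$ with Laplacian $W_k$. This graph consists of the cycle and some additional links, called *chords*. The input is $x^0\in\mathbb R^d$. The target is $x^*=\bar x\mathbf 1$, where $\bar x$ is the mean of $x^0$.

A *protocol* may send arbitrary messages over the current links. For the lower bounds, the agents may also share randomness and know the whole sequence of graphs. The only restriction is that the output $x_v^N$ depends on $x_u^0$ only if there is a *temporal path* from $u$ to $v$. Such a path, in each round $k\le N$, either waits or crosses one edge of $G_k$.

The error $\operatorname{err}_N$ of a protocol is the smallest $R$ such that

$$\mathbb E\|x^N-x^*\|^2\le R\,\|x^0-x^*\|^2\qquad\text{for all }x^0\in\mathbb R^d.\tag{2}$$

The *minimax error* $\mathcal R_N$ is the infimum of $\operatorname{err}_N$ over all protocols. For an event $\Omega$ determined by the network, we define $\operatorname{err}_N^\Omega$ by inserting $1_\Omega$ in the expectation in (2).

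Each chord has two *ends*, $p$ and $\bar p$. We write $a(p)$ for the agent holding the end $p$, and $I(p)=I(\bar p)$ for the set of rounds in which the chord is present. We consider two network models.

**Assumption 1** (uniform chords). *There are $m$ chords. Their $2m$ ends have independent uniform positions in $\mathbb Z_d$. The sets $I(p)$ have an arbitrary joint law and are independent of the positions.*

Loops and parallel chords are allowed here. The assumption covers static small worlds, and also chords switched by a Markov chain with any mixing time.

**Assumption 2** (the network of [1, Section 4.2]). *The graph $G_0$ is the cycle. Independently in each round, with probability $1/2$ a uniformly random pair of agents is linked, unless it is linked already. With probability $1/2$ a uniformly random pair is unlinked, provided it is a present chord.*

It does not matter below whether one coin or two independent coins decide these operations.

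For $N\le d$, the first $N$ rounds of this network can be coupled with a network satisfying Assumption 1, so that they differ with probability $O(N/d)$. In the second network, each round adds a permanent uniform chord with probability $1/2$. Indeed, in one round a proposed chord is a loop or an existing edge with probability $O(1/d)$, and a deletion succeeds with probability $O(N/d^2)$. We call this the *growth coupling*.

Both models are invariant in law under rotations of the cycle. This identifies the worst inputs of a linear protocol.

**Lemma 2.** *Let $x^N=\Phi x^0$ with $\Phi\mathbf 1=\mathbf 1$. Suppose that the law of $1_\Omega\Phi$ is invariant under rotations of $\mathbb Z_d$. Then*

$$\operatorname{err}_N^\Omega=\max_{\omega\ne0}\frac1d\,\mathbb E\big[1_\Omega\|\Phi e_\omega\|^2\big]=\max_{\omega\ne0}\mathbb E\big[1_\Omega|(\Phi e_\omega)_0|^2\big].$$

*Proof.* We have $x^N-x^*=\Phi(x^0-x^*)$ and $x^0-x^*\perp\mathbf 1$. The matrix $\mathbb E[1_\Omega\Phi^\top\Phi]$ is circulant, so the vectors $e_\omega$ diagonalize it. By invariance, all coordinates of $1_\Omega\Phi e_\omega$ have the same second moment. $\square$

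## 3 Main results

We first describe the protocol. The far end of a chord is a uniformly random agent, so its input is an unbiased sample of the mean. The protocol spreads these samples at full speed and averages them. The *ports* of an agent are its two cycle links and the chord ends it holds.

> **Algorithm 1** `Chord Sampling` (at agent $v$)
>
> 1. **Initialization:** each port $p$ has a register $M(p)=(0,0)$.
> 2. **for** $k=1,2,\dots$ **do**
> 3. &emsp;Through each port $p$ whose link is present, send $\sum_{p'\ne p}M(p')$. If $p$ is a chord end, add $(x_v^0,1)$ to this message.
> 4. &emsp;For each such port, overwrite $M(p)$ with the message received.
> 5. &emsp;Set $(\Sigma,S)=(x_v^0,1)+\sum_pM(p)$ and output $x_v^k=\Sigma/S$.

The agents do not need to know $d$, the horizon or the law of the network.

For the analysis, fix $1\le N<d/2$. A *route* from agent $v$ is a sequence $p_1,\dots,p_g$ of chord ends, with $g\ge0$ and $p_{i+1}\ne\bar p_i$, for which the following recursion never takes the maximum of an empty set:

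$$z_0=v,\quad r_0=N,\quad z_i=a(\bar p_i),\quad r_i=\max\{k\in I(p_i):\ k\le r_{i-1}-|z_{i-1}-a(p_i)|\}-1.$$

Since $r_g\ge0$, every route satisfies

$$\sum_{i=1}^g\big(1+|z_{i-1}-a(p_i)|\big)\le N.\tag{3}$$

We call $z_g$ the *seed* of the route and $r_g$ its *time*. Its *window* is the set of agents within distance $N$ of the seed. Its *parent* is obtained by deleting $p_g$, and $a(p_g)$ lies in the window of the parent. From now on, $S\ge1$ is the number of routes from agent $0$.

**Lemma 3.** *(a) The output $x_v^N$ of Algorithm 1 is the average, over all routes from $v$, of the input at the seed. (b) Every agent with a temporal path to $v$ lies in the window of some route from $v$.*

*Proof.* (a) Let $M^r(p)$ be a register after round $r$, and put $M^r(p)=0$ for $r\le0$. Cycle links only relay the contents of chord registers, by one step per round. As $N<d/2$, nothing arrives the long way round. So for $r\le N$, the pair in line 5 at agent $z$ after round $r$ is

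$$(x_z^0,1)+\sum_{\text{chord ends }p}M^{\,r-|z-a(p)|}(p).\tag{4}$$

The register $M^j(p)$ is zero if $I(p)$ contains no round $k\le j$. Otherwise let $k$ be the last such round. Then $M^j(p)$ equals (4) with $z=a(\bar p)$ and $r=k-1$, with the term of $\bar p$ omitted. Expanding recursively gives one term $(x^0_{z_g},1)$ for each route.

(b) Follow the path backwards from $v$, and list the ends through which it enters chords. If $p$ is immediately followed by $\bar p$, the path can wait at $a(p)$ instead, so we delete both. The remaining list is a route, because the recursion crosses each chord as late as possible. After its last chord, the path makes at most $N$ steps along the cycle. $\square$

An agent may hear from many more than $S$ others. The next lemma shows that, in the worst case, everything it hears is worth only $S$ samples.

**Lemma 4.** *If the law of the network is invariant under rotations, then*

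$$\mathcal R_N\ge\mathbb E[1/S]-7(N/d)^{1/3}.$$

*Proof.* Split the cycle into $B=\lceil(d/N)^{2/3}\rceil$ arcs of at most $2d/B$ agents each. Give all agents of arc $b$ the input $\theta+\xi_b$, where $\theta\sim\mathcal N(0,\sigma^2)$ and $\xi_b\sim\mathcal N(0,1)$ are independent. Then

$$\mathbb E\|x^0-x^*\|^2\le d,\qquad \mathbb E(\bar x-\theta)^2\le 2/B.$$

Let $s_v$ be the number of arcs that contain an agent with a temporal path to $v$. Condition on the network and on the randomness of the protocol. Then $x_v^N$ is a function of $s_v$ of the numbers $\theta+\xi_b$. Its mean-square error as an estimate of $\theta$ is at least the posterior variance $1/(s_v+\sigma^{-2})$.

Put $A=\frac1d\sum_v\mathbb E[1/s_v]\le1$. If the protocol satisfies (2), then Minkowski's inequality and the limit $\sigma\to\infty$ give $\sqrt R\ge\sqrt A-\sqrt{2/B}$. Hence $R\ge A-2\sqrt{2/B}$.

The windows of $v$ have the same law as the windows of $0$ shifted by $v$. Each window contains $2N$ cycle edges, and $B$ cycle edges separate the arcs. So, except for a fraction at most $2NBS/d$ of the shifts, every window lies inside one arc. For those shifts, Lemma 3(b) shows that the agent hears from at most $S$ arcs. Therefore

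$$A\ge\mathbb E\Big[\frac1S\Big(1-\frac{2NBS}d\Big)\Big]=\mathbb E[1/S]-\frac{2NB}d.$$

Finally, $2NB/d+2\sqrt{2/B}\le(4+2\sqrt2)(N/d)^{1/3}$. $\square$

For the upper bound we need the seeds to be nearly independent. Call the network *separated* if the routes from $0$ have pairwise disjoint windows.

**Lemma 5.** *Let Assumption 1 hold, and put $K=mN/d$.*

*(a) The network fails to be separated with probability at most $5e^{12K}N/d$. Moreover, $\mathbb E[S\,1_{\rm separated}]\le e^{4K}$.*

*(b) Given separation and $S=s$, the seeds of the $s-1$ nonempty routes are distributed as independent uniform agents, conditioned on all $s$ windows being disjoint.*

*Proof.* Condition on the sets $I(p)$. Order the routes by length, and lexicographically within each length.

(a) Fix $g$ ends that belong to distinct chords. The offsets $a(p_i)-z_{i-1}$ are independent and uniform, so (3) holds with probability at most $\binom Ng(2/d)^g$. Summing over all such sequences gives at most

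$$\sum_g\binom Ng\Big(\frac{4m}d\Big)^g\le e^{4K}.\tag{5}$$

Let $Q$ be the first route whose window meets the window of an earlier route $Q'$. Consider the nonempty routes up to and including $Q$, or all nonempty routes if there is no such $Q$. We claim that their last chords are distinct.

Suppose that two of them have the same last end. Then the windows of their parents meet, so the parents coincide, and so do the routes. Suppose next that $Q_1$ ends with $p$ and a later route $Q_2$ ends with $\bar p$. Then the seed of $Q_1$ lies in the window of the parent of $Q_2$. That parent must be $Q_1$, contrary to the rule $p_{i+1}\ne\bar p_i$. This proves the claim.

In a separated network every route therefore uses distinct chords, and (5) bounds the expectation of $S$. In a network that is not separated, $Q$ and $Q'$ consist of a common prefix and two branches, with all chords distinct. The branch of $Q$ is nonempty. Apply (5) to each of the three pieces. For fixed pieces, the seed of $Q$ is uniform and independent of all offsets and of the seed of $Q'$. It falls within distance $2N$ of that seed with probability at most $5N/d$. A union bound completes the proof of (a).

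(b) The *pattern* of a separated network records its routes and, for each route, the ends in its window with their offsets from the seed. Fix a pattern with $s$ routes and $j$ recorded ends, and choose any seeds with disjoint windows.

The routes are determined by the offsets. So this pattern occurs with these seeds exactly when the recorded ends have their prescribed positions and all other ends avoid the windows. This event has probability

$$d^{-j}\big(1-s(2N+1)/d\big)^{2m-j},$$

which does not depend on the seeds. $\square$

We can now prove that Algorithm 1 is asymptotically minimax.

**Theorem 1.** *Let Assumption 1 hold and $1\le N<d/2$. Then*

$$\mathbb E\frac1S-7\Big(\frac Nd\Big)^{1/3}\le\mathcal R_N\le\operatorname{err}_N(\text{Algorithm 1})\le\mathbb E\frac1S+4e^{4mN/d}\Big(\frac Nd\Big)^{1/3}.$$

*Proof.* The first inequality is Lemma 4. By Lemmas 2 and 3,

$$\operatorname{err}_N(\text{Algorithm 1})=\max_{\omega\ne0}\mathbb E\Big|\frac1S\sum_{\text{routes from }0}e_\omega(\text{seed})\Big|^2.\tag{6}$$

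The variable under the expectation lies in $[0,1]$. If one seed is $0$ and the other $s-1$ are independent and uniform, its mean is exactly $1/s$.

For such independent seeds, two windows meet with probability at most $3s^2N/d$. Conditioning on disjoint windows therefore changes the mean by at most $\min\{1,3s^2N/d\}\le2s\sqrt{N/d}$. By Lemma 5, the right side of (6) is at most

$$\mathbb E[1/S]+2e^{4K}\sqrt{N/d}+\min\{1,5e^{12K}N/d\}.$$

It remains to use $\min\{1,u\}\le u^{1/3}$. $\square$

When chords never disappear, the limiting law of $S$ is explicit.

**Lemma 6.** *Let Assumption 1 hold with a deterministic schedule in which no chord disappears, and let $m_k$ chords be present in round $k$. Suppose that $N\to\infty$, $N/d\to0$, $mN/d$ stays bounded and $\frac4d\sum_{k\le N}m_k\to s$. Then $S$ converges in law to $Y_s$.*

*Proof.* We find the routes in steps $k=N,N-1,\dots,1$, starting from the empty route. At step $k$, consider each known route, with time $r$, and inspect the agents at distance $r-k$ from its seed. We look for ends of chords present in round $k$, other than the end by which the route arrived. Each end found creates a route with time $k-1$, and we reveal its seed. This procedure finds every route once.

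Fix an integer $J$. Stop when there are more than $J$ routes or when two windows meet. By Lemma 5, the second event has probability $o(1)$. Constants below may depend on $J$.

Suppose that $j$ routes are known before step $k$ and that we have not stopped. Among the chords present in round $k$, there are $2m_k-O(1)$ unrevealed ends. These chords are also present in all later rounds. So, given the history, their ends are independent and uniform on the $d-O(N)$ agents not yet inspected.

Step $k$ inspects $2j$ new agents, unless some route has time exactly $k$. There are at most $J$ such exceptional steps. Put $h_k=4m_k/d=O(1/N)$. At any other step, exactly one route is created with probability

$$jh_k+O(1/d+1/N^2),$$

and more than one with probability $O(1/N^2)$. At an exceptional step, a route is created with probability $O(1/N)$.

Over a time interval of length $h_k$, a Yule process of size $j$ has exactly one birth with probability $jh_k+O(1/N^2)$, and more with probability $O(1/N^2)$. Couple the two processes step by step until we stop. The coupling fails with total probability $O(N/d+1/N)=o(1)$. Since $\sum_kh_k\to s$, we get $\mathbb P(S=j)\to\mathbb P(Y_s=j)$ for every $j\le J$. $\square$

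For $m$ static chords, the parameter $s$ is the limit of $4mN/d$. For the network of [1] we obtain the following.

**Theorem 2.** *Let Assumption 2 hold. Fix $t>0$ and put $N=\lfloor t\sqrt d\rfloor$. Then*

$$\lim_{d\to\infty}\mathcal R_N=\lim_{d\to\infty}\operatorname{err}_N(\text{Algorithm 1})=\frac{t^2}{e^{t^2}-1}.$$

*Proof.* The network is invariant in law under rotations, so Lemma 4 and formula (6) apply to it. Both involve only expectations of variables in $[0,1]$. By the growth coupling, these expectations change by $o(1)$, uniformly in $\omega$, when we pass to permanent uniform chords.

In that model we may take $m=N$, with some chords never present, so $mN/d\le t^2$. By Theorem 1 and its proof, both errors equal $\mathbb E[1/S]+o(1)$.

Here $m_k$ is a sum of $k$ fair coins, so $\frac4d\sum_{k\le N}m_k\to t^2$ in probability. Apply Lemma 6 conditionally on the coins. Bounded convergence and (1) give the limit. $\square$

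**Corollary 1** (Number of rounds). *Let Assumption 2 hold and fix $\epsilon\in(0,1)$. Let $t_\epsilon>0$ solve $t^2/(e^{t^2}-1)=\epsilon$. As $d\to\infty$, the least $N$ for which some protocol has error at most $\epsilon$ is $(t_\epsilon+o(1))\sqrt d$. The same holds for Algorithm 1. As $\epsilon\to0$,*

$$t_\epsilon^2=\ln(1/\epsilon)+\ln\ln(1/\epsilon)+o(1).$$

*Proof.* The minimax error is nonincreasing in $N$, and the limit in Theorem 2 is continuous and strictly decreasing in $t$. The expansion follows by taking logarithms in the equation for $t_\epsilon$. $\square$

The lower bound applies to the method of [1] with any parameters and batch sizes, when time is counted in steps of the Markov chain.

## 4 Comparison with gossip and accelerated gossip

We now compare, by proofs, the two kinds of method that [1] compares numerically.

### 4.1 Problem formulation

Gossip is the iteration

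$$x^k=(I-\gamma W_k)x^{k-1}.\tag{7}$$

Nesterov's iteration starts from $x^{-1}=x^0$ and reads

$$y^k=x^{k-1}+\beta(x^{k-1}-x^{k-2}),\qquad x^k=(I-\gamma W_k)y^k.\tag{8}$$

After a change of variables, (8) is Algorithm 1 of [1] with one sample and one step of the chain per iteration.

### 4.2 Setup

Under Assumption 2, let $\Omega_n$ be the event that during the first $n$ rounds no chord is deleted and all degrees are at most $5$. In one round, a given agent receives a chord with probability at most $1/d$. Hence, for $n=O(d^{2/3})$,

$$1-\mathbb P(\Omega_n)\le d\binom n4d^{-4}+O(n^2/d^2)=o(1).$$

The event $\Omega_n$ is invariant under rotations. On it, $W_1\preceq\dots\preceq W_n\preceq10I$.

Both upper bounds use a Poincaré inequality that sets aside long arcs with few chords.

**Lemma 7.** *Let $W$ be the Laplacian of the cycle with $m$ uniform chords, where $m$ is even, and let $1\le\ell\le d$ be an integer. There is a random integer $\Lambda\ge0$ with $\mathbb E\Lambda\le16d\,e^{-m\ell/(2d)}$ such that, with probability tending to one as $m\to\infty$,*

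$$\|x\|^2\le50\ell^2\langle x,Wx\rangle+204\Lambda\|x\|_\infty^2\qquad\text{for all }x\in\mathbb C^d\text{ with }x\perp\mathbf 1.$$

*Proof.* Sort the ends by position, breaking ties at random, and form consecutive groups of four. Given the sorted positions, the pairing of the ends is uniform. So the chords form a $4$-regular configuration model on the groups. By Lemma 1, with probability tending to one its Laplacian has spectral gap at least $1/2$, since $4-2\sqrt3>1/2$.

Let $c_g$ be the position of the first end of group $g$. Let $A_g$ be the arc from $c_g$ to $c_{g+1}$, and let $\ell_g$ be its number of edges. Call the arc *long* if $\ell_g>\ell$, and let $\Lambda$ be the total length of the long arcs.

Write $\langle x,Wx\rangle=\mathcal E_{\rm cyc}+\mathcal E_{\rm ch}$ for the contributions of the cycle and of the chords. Put $o_g=\max_{u\in A_g}|x_u-x_{c_g}|^2$. There are at most $\Lambda/\ell$ long arcs. Applying the Cauchy–Schwarz inequality on the other arcs gives

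$$\sum_go_g\le\ell\,\mathcal E_{\rm cyc}+4\|x\|_\infty^2\Lambda/\ell.$$

Let $b$ be the mean of the values $x_{c_g}$. The spectral gap gives

$$\sum_g|x_{c_g}-b|^2\le2\sum_{\text{chords }gg'}|x_{c_g}-x_{c_{g'}}|^2\le6\mathcal E_{\rm ch}+24\sum_go_g.$$

Since $x\perp\mathbf 1$,

$$\|x\|^2\le\|x-b\mathbf 1\|^2\le2\ell\sum_g\big(o_g+|x_{c_g}-b|^2\big)+4\Lambda\|x\|_\infty^2.$$

Together these three bounds give the inequality.

The interior of an arc contains at most three ends. So if a cycle edge lies in a long arc, the $\lceil\ell/2\rceil$ agents on one side of it hold at most three ends. For a fixed side, their number of ends $X$ is binomial, and

$$\mathbb P(X\le3)\le8\,\mathbb E2^{-X}\le8e^{-m\ell/(2d)}.$$

Summing over both sides and all edges bounds $\mathbb E\Lambda$. $\square$

### 4.3 Results

Gossip is slowed down by arcs of length $d^{1/3}$ that receive no chord. This is the trap-free-region effect of Donsker and Varadhan [19].

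**Theorem 3.** *Let Assumption 2 hold. Fix $\gamma\in(0,1/6]$ and $t>0$, and put $N=\lfloor td^{2/3}\rfloor$. Then gossip (7) satisfies*

$$\tfrac12e^{-5t}\le\liminf_{d\to\infty}\operatorname{err}_N^{\Omega_N}\le\limsup_{d\to\infty}\operatorname{err}_N^{\Omega_N}\le Ce^{-\gamma t/300},$$

*where $C$ is an absolute constant.*

*Proof.* Put $\ell=\lceil d^{1/3}\rceil$ and write $x^N=\Phi x^0$. On $\Omega_N$, each matrix $I-\gamma W_k$ is nonnegative and doubly stochastic.

*Lower bound.* Split the cycle into arcs of $\ell$ agents and one shorter remainder. Give all agents of an arc the same random sign, independently for different arcs. Then $\|x^0-x^*\|^2\le d$. Since $\Phi$ preserves the mean, averaging over the signs gives

$$\mathbb E_{\rm signs}\|x^N-x^*\|^2\ge\sum_{\text{arcs }A}\|\Phi1_A\|^2-\ell.$$

A full arc $A$ receives no chord with probability at least $(1-\ell/d)^N\to e^{-t}$. If this event and $\Omega_N$ both occur, then $\Phi1_A\ge(I-\gamma D)^N\psi$ entrywise on $A$. Here $D$ is the $\ell\times\ell$ tridiagonal matrix with entries $(-1,2,-1)$, and $\psi_i=\sin(\pi i/(\ell+1))$.

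The vector $\psi$ is an eigenvector of $D$ with eigenvalue at most $\pi^2/\ell^2$, and $\|\psi\|^2\ge\ell/2$. Summing over the arcs, we get

$$\liminf_{d\to\infty}\operatorname{err}_N^{\Omega_N}\ge\tfrac12e^{-t-2\gamma\pi^2t}\ge\tfrac12e^{-5t}.$$

*Upper bound.* By Lemma 2 it suffices to take $x^0=e_\omega$ with $\omega\ne0$. On $\Omega_N$ we then have $\|x^k\|_\infty\le1$. So any further event of probability $o(1)$ contributes $o(1)$ to the error.

With probability $1-o(1)$, the growth coupling succeeds, the first $m=2\lfloor N/10\rfloor$ chords are present by round $N/2$, and they satisfy Lemma 7. For $k>N/2$, the bound $\gamma W_k\preceq\frac53I$ then gives

$$\|x^k\|^2\le\|x^{k-1}\|^2-\frac\gamma3\langle x^{k-1},W_kx^{k-1}\rangle\le\|x^{k-1}\|^2-\frac{\gamma}{150\ell^2}\big(\|x^{k-1}\|^2-204\Lambda\big).$$

Hence $\|x^N\|^2\le d\,e^{-\gamma N/(300\ell^2)}+204\Lambda$. Finally, $\mathbb E\Lambda/d\le16e^{-t/10}+o(1)$. $\square$

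For Nesterov's iteration, a new link can increase the usual Lyapunov function [20]. The method of [6] avoids this by using only links that have always been present. We instead multiply the Lyapunov function by the inverse Laplacian, so that a new link can only decrease it.

**Theorem 4.** *Let Assumption 2 hold. Put $\gamma=1/10$, $q=1/(250\sqrt d)$, $\beta=(1-q)/(1+q)$ and $N_0=\lceil\sqrt d\ln d\rceil$. With probability tending to one as $d\to\infty$, iteration (8) satisfies*

$$\|x^N-x^*\|^2\le3(1-q)^{N-N_0}\|x^0-x^*\|^2$$

*for all $x^0$ and all $N_0\le N\le d^{2/3}$.*

*Proof.* Apply Lemma 7 with $m=2\lfloor N_0/5\rfloor$ and $\ell=\lceil10\sqrt d\rceil$. Then $\mathbb E\Lambda\le d^{-1+o(1)}$, so $\Lambda=0$ with probability $1-o(1)$. With probability $1-o(1)$, the growth coupling also succeeds, these $m$ chords are present by round $N_0$, and $\Omega_{\lfloor d^{2/3}\rfloor}$ holds.

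On these events, the restrictions $H_k$ of $\gamma W_k$ to $\mathbf 1^\perp$ are positive definite, nondecreasing in $k$ and at most $I$. For large $d$ and $k\ge N_0$, they also satisfy $H_k\succeq I/(500\ell^2)\succeq q^2I$.

The iteration preserves the mean, so we may assume $x^*=0$. Put $v^k=x^k-x^{k-1}$ and $w^k=qx^k+(1-q)v^k$. Along an eigenvector of $H_k$ with eigenvalue $h$, one step maps the scalars $(x,v,w)$ to

$$x_+=(1-h)y,\qquad v_+=x_+-x,\qquad w_+=(q-h)y+(1-q)u,$$

where $u=\beta v$, $y=x+u$ and $w=qy+u$. Expanding the squares gives

$$(hx^2+\beta^2v^2)-(hx_+^2+v_+^2)=hu^2+h^2(1-h)y^2,$$

$$(1-q)(hx^2+w^2)-(hx_+^2+w_+^2)=(1-q)(h+q)u^2+\big(q(h-q^2)+h^2(1-h)\big)y^2.$$

The first expression is nonnegative for $0<h\le1$, and the second for $q^2\le h\le1$. Define

$$U_k=\|x^k\|^2+\langle v^k,H_k^{-1}v^k\rangle,\qquad V_k=\|x^k\|^2+\langle w^k,H_k^{-1}w^k\rangle.$$

Divide the two scalar inequalities by $h$, sum over the eigenvectors, and use $H_k^{-1}\preceq H_{k-1}^{-1}$. This gives $U_k\le U_{k-1}$ for $k\ge1$, and $V_k\le(1-q)V_{k-1}$ for $k>N_0$. Since $q^2H_{N_0}^{-1}\preceq I$, we have $V_{N_0}\le3U_{N_0}\le3\|x^0\|^2$. The claim follows. $\square$

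Theorems 3 and 4 prove that momentum has a polynomial advantage on this network, in agreement with the experiments of [1]. Our last result shows that randomness and fast mixing do not by themselves give any advantage. The construction is a randomized product version of the moving star centres of [5].

**Theorem 5.** *Let $\chi>1$, $\rho=\frac{\chi-1}{\chi+1}$, $N\ge1$ and $\eta\in(0,1)$. There are $d$, $\mu>0$ and a distribution on simple unweighted graphs on $d$ agents with the following properties. Every graph contains the same Hamiltonian cycle and has its nonzero Laplacian eigenvalues in $[\mu,\chi\mu]$. If the graphs are drawn independently in each round, then*

$$(1-\eta)\rho^{2N}\le\mathcal R_N\le\rho^{2N}.$$

*Gossip with $\gamma=2/(\mu+\chi\mu)$ achieves the upper bound.*

*Proof.* The upper bound holds because $\|I-\gamma W_k\|\le\rho$ on $\mathbf 1^\perp$.

*Construction.* Choose $\rho_1\in(0,\rho)$ with $\rho_1^2$ rational. Then choose a large integer $P$ such that $a=(1-\rho_1^2)P$ is an integer, a large integer $c$, and a large even integer $\ell$.

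The agents are the pairs $(y,i)\in\{1,\dots,P\}^c\times\{1,\dots,\ell^2\}$. The fixed cycle runs through $(y,1),\dots,(y,\ell^2)$ for one $y$ after another.

In each round, draw uniformly a coordinate $j\le c$ and a set $\Xi\subset\{1,\dots,P\}$ of size $a$. An agent is a *hub* if $y_j\in\Xi$. A *line* consists of $P$ agents that differ only in $y_j$. In every line, link each hub to each non-hub. On the set of all hubs, place a simple $P$-regular graph whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt P$. For large $\ell$, such a graph exists by Lemma 1.

*Spectrum.* Drop the edges that belong only to the cycle. Replace the Laplacian of the hub graph by $P$ times the orthogonal projection onto the zero-sum vectors supported on hubs. These changes have total norm at most $4+2\sqrt P$ and annihilate $\mathbf 1$. The resulting matrix has four invariant subspaces, which span $\mathbb R^d$.

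1. Vectors supported on non-hubs, with zero sum in each line, have eigenvalue $a=P(1-\rho_1^2)$.
2. Vectors supported on hubs, with zero sum in each line, have eigenvalue $2P-a=P(1+\rho_1^2)$.
3. Vectors with one value on all non-hubs and one value on all hubs give the eigenvalues $0$ and $P$.
4. The remaining vectors have one non-hub value and one hub value in each line, and each of these sums to zero over the lines. On such pairs the matrix acts as
$$\begin{pmatrix}a&-a\\-(P-a)&2P-a\end{pmatrix}.$$
Its trace is $2P$ and its determinant is $aP$, so its eigenvalues are $P(1\pm\rho_1)$.

Put $\mu=P(1-\rho)$, so that $\chi\mu=P(1+\rho)$. Once $P(\rho-\rho_1)\ge4+2\sqrt P$, all nonzero eigenvalues of the true Laplacian lie in $[\mu,\chi\mu]$.

*Information.* Let $(j_k,\Xi_k)$ be the draw in round $k$. With probability at least $1-N^2/c$, the coordinates $j_1,\dots,j_N$ are distinct. Assume that they are. Call $(y,i)$ *blind* if $N<i\le\ell-N$ and $y_{j_k}\notin\Xi_k$ for all $k\le N$.

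Fix a blind agent $(y,i)$. We claim that if $(y',i')$ has a temporal path to it in rounds $k+1,\dots,N$, then $|i'-i|\le N-k$ and $y'$ agrees with $y$ outside $\{j_{k+1},\dots,j_N\}$. This is clear for $k=N$. If it holds for some $k\ge1$, then $y'_{j_k}=y_{j_k}\notin\Xi_k$, so $(y',i')$ is not a hub in round $k$. Its neighbours in that round differ from it only in coordinate $j_k$, or by one in $i'$. So the claim holds for $k-1$. In particular, a blind agent hears only from agents with $i'\le\ell$.

Consider the two inputs that equal $0$ for $i\le\ell$ and a common sign $\pm1$ for $i>\ell$. With $b=1-1/\ell$, their means are $\pm b$, and $\|x^0-x^*\|^2=db/\ell$. A blind agent gives the same output for both inputs. Its squared error, averaged over the sign, is therefore at least $b^2$.

The expected number of blind agents is at least $(1-N^2/c)\rho_1^{2N}d(\ell-2N)/\ell^2$. Hence

$$\mathcal R_N\ge\Big(1-\frac1\ell\Big)\Big(1-\frac{2N}\ell\Big)\Big(1-\frac{N^2}c\Big)\rho_1^{2N}.$$

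Taking $\rho_1$ close to $\rho$, and $c$ and $\ell$ large, finishes the proof. $\square$

The networks in Theorem 5 have size at least exponential in $N^2$. Theorem 2 concerns fixed $t$, and we make no claim about its limit when $t$ grows with $d$. We also leave open whether a momentum method can attain the limit in Theorem 2.
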